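# Multi-Index Maximum Score Estimation with Index-Specific Coefficients: The Optimal Rate Exponent at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign restrictions on $J\ge2$ linear indexes, each with its own coefficient vector and its own $d_j\ge3$ continuous regressors. The regressors are bounded, and their joint density is bounded above and, near the origin, below. The regression function is smooth in the coefficients, with slopes in the indexes bounded away from zero. Nothing is assumed to be smooth in the regressors, and no estimator converges uniformly faster than $n^{-1/(J+2)}$. We show that, for each fixed law of the regressors and unobservables, Lebesgue-almost every parameter can be estimated at the rate $n^{-1/(2+\kappa)}$ up to logarithms, where
$$\kappa=\frac2{d_1}+\frac{4}{d_1d_2}+\dots+\frac{2^J}{d_1\cdots d_J},\qquad d_1\le\dots\le d_J .$$
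The studentized estimator is asymptotically normal at those parameters, and no estimator improves the exponent over this class of models. With at least four regressors per index, the rate is faster than cube-root for every fixed $J$. The upper bound covers two-period multinomial choice with fixed effects and alternative-specific coefficients. When the indexes share one coefficient vector of fixed dimension, the attainable exponent tends to zero with $J$, even on average over the parameter.

## 1 Introduction

Manski (1975, 1985) showed that a linear index can be estimated from signs alone. If $y=1\{X'b\ge\varepsilon\}$ and $\varepsilon$ has conditional median zero, then $E[y-\frac12\mid X]$ has the sign of $X'b$. The resulting maximum score estimator converges at the rate $n^{-1/3}$ (Kim and Pollard, 1990). Horowitz (1992) obtains faster rates under smoothness conditions on the regressors and errors.

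Many choice models involve several indexes $U_1,\dots,U_J$. The counterpart of Manski's restriction is then the multi-index single-crossing (MISC) condition of Gao and Li (2024) on an estimable function $h$:
$$
U_j>0\ \text{ for all } j\ \Rightarrow\ h(X)\ge0,\qquad U_j<0\ \text{ for all } j\ \Rightarrow\ h(X)\le0. \tag{1}
$$
Chen, Gao and Wen (2025), henceforth CGW, encode (1) in a ReLU-based criterion and analyze it through integrals over hyperplanes. One of their main messages is that the rate of convergence need not deteriorate with $J$. This matters because, in multinomial choice, $J$ is the number of products.

There is an obstacle to such a conclusion. When $h$ responds to every index, (1) binds only where all $J$ indexes vanish together. The quadratic curvature used in CGW's multi-index theorem then disappears (Remark 1). Without smoothness in the regressors, the worst-case rate is no faster than $n^{-1/(J+2)}$ (Proposition 1).

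This paper shows that the deterioration with $J$ is exceptional when each index has its own coefficients, as in CGW's example of choice with limited awareness. Let index $j$ have $d_j$ continuous regressors, ordered so that $3\le d_1\le\dots\le d_J$, and put
$$
\kappa:=\sum_{j=1}^J\ \prod_{i=1}^j\frac{2}{d_i},\qquad \gamma:=\frac1{2+\kappa}. \tag{2}
$$
Hold the joint law of the regressors and unobservables fixed. We require smooth error densities, and upper and lower bounds on slopes and on the regressor density. Heteroskedasticity, fixed effects and the regressor density may depend on the regressors in a merely measurable way. We prove two results.

- One estimator converges at the rate $n^{-\gamma}$, up to logarithms, at almost every parameter, and it admits normal inference there (Theorem 2).
- Every estimator fails to attain $n^{-\gamma}/\log n$ at almost every parameter, for a generic heteroskedasticity function in a threshold model with a particular known error distribution (Theorem 3).

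The terms of $\kappa$ decay geometrically, so
$$\gamma>\frac{d_1-2}{2d_1-2}\qquad\text{for every }J .$$
The table reports $\gamma$ when each index has $d$ regressors.

| | $J=2$ | $J=3$ | $J=10$ | $J\to\infty$ |
|---|---|---|---|---|
| Worst case, $1/(J+2)$ | 0.250 | 0.200 | 0.083 | 0 |
| $d=3$ | 0.321 | 0.293 | 0.252 | 1/4 |
| $d=4$ | 0.364 | 0.348 | 0.333 | 1/3 |
| $d=6$ | 0.409 | 0.403 | 0.400 | 2/5 |
| $d=10$ | 0.446 | 0.445 | 0.444 | 4/9 |

Proposition 1 shows that neither "almost every" nor "its own coefficients" can be dropped. The exceptional null set depends on the unknown law of the regressors and unobservables, so our results give no guarantee at a parameter value specified in advance. Throughout, $J$ is fixed as $n\to\infty$, and constants and powers of $\log n$ depend on it.

The closest work on rates takes a worst-case view over smoothness classes. Horowitz (1993) treats one index. Chen and Gao (2026) obtain the minimax rate $n^{-s/(2s+k)}$ for integrals of an $s$-smooth function over a submanifold of codimension $k$. Liu, Liu, Sasaki and Wan (2026) reach the root-$n$ rate in binary choice under further restrictions on the choice probability and the regressor distribution. Panel multinomial choice is studied by Shi, Shum and Song (2018), Khan, Ouyang and Tamer (2021), Pakes and Porter (2024), and Gao and Li (2024). The panel rates of Khan, Ouyang and Tamer worsen with the number of alternatives. Their results concern shared coefficients and have no exceptional set, so they are complementary to ours.

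We also draw on ideas from analysis. Integrals over typical hyperplanes are smoother than their integrand. This is the smoothing property of the Radon transform (Natterer, 1986), which also underlies the projection theorems of Kaufman (1968) and Peres and Schlag (2000). Sums of tensor products of differences go back to Smolyak (1963); see Bungartz and Griebel (2004), and Lin (2000) for mixed smoothness in regression. The set of bandwidths we use is a rescaled polymatroid, and Lemma 1 uses the greedy argument of Edmonds (1970). The ability of heteroskedasticity to imitate other features of a binary choice model is exploited by Khan (2013). Our contributions are the exponent (2), the kernel that attains it, and the matching lower bound.

Section 2 explains the result with two indexes. Section 3 gives the general model, the estimator and both bounds, and Section 4 concludes. The appendix contains the proofs.

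## 2 Special Case: Binary Choice with Awareness

### 2.1 Setup and Main Results

The following notation is used for every $J$. Write $X=(X_1,\dots,X_J)$ and $X_j=(V_j,Z_j)\in\mathbb R\times\mathbb R^{p_j}$, where $p_j=d_j-1$. We normalize the coefficient on $V_j$ to one and set
$$U_j(\theta):=V_j+Z_j'\theta_j,\qquad U(\theta):=(U_1(\theta),\dots,U_J(\theta))' .$$
The parameter $\theta=(\theta_1,\dots,\theta_J)$ lies in a closed box $\Theta\subset\mathbb R^p$ with nonempty interior, where $p=\sum_jp_j$. Fix an integer $s>p/2$ and a constant $M\ge1$. We observe $n$ independent copies of the outcome and $X$.

**Assumption 1 (Regressors).** $\|X_j\|\le1$ for every $j$. The vector $X$ has a Lebesgue density $f\le M$, and $f(x)\ge1/M$ whenever $\max_j\|x_j\|\le1/M$.

A consumer buys a product if she both likes it and is aware of it:
$$
y=1\{U_1(\theta)\ge\varepsilon_1\}\,1\{U_2(\theta)\ge\varepsilon_2\}. \tag{3}
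$$
This is CGW's Example 1, a semiparametric version of the model of Poirier (1980).

**Assumption 2 (Thresholds).** Given $X=x$, the $\varepsilon_j$ are independent and have median zero. Each conditional density $f_j(\cdot\mid x)$ is at least $1/M$ on $[-1/M,1/M]$. It has $s$ continuous derivatives in its first argument, and the density and these derivatives are bounded by $M$.

For example, $\varepsilon_j$ may be normal with standard deviation $\sigma_j(X)$, for any Borel function $\sigma_j$ bounded away from zero and infinity.

**Theorem 1 (Two Indexes).** *Consider (3) with $d_1=d_2=d\ge3$, and let $\gamma=d^2/(2d^2+2d+4)$.*

*(a) There is an estimator with the following property. For every law of $(X,\varepsilon)$ satisfying Assumptions 1 and 2, and almost every $\theta$, its error is $O_p(n^{-\gamma}\log^5n)$ and it is asymptotically standard normal after studentization.*

*(b) Fix any law of $X$ satisfying Assumption 1 and any sequence of estimators. There is a conditional law of $\varepsilon$, satisfying Assumption 2 with a constant that does not depend on the estimators, under which the error fails to be $O_p(n^{-\gamma}\log^{-2}n)$ at almost every $\theta$.*

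This is the case $J=2$ of Theorems 2 and 3, by Example 1 below.

### 2.2 Outline of the Asymptotic Theory

This subsection is informal and takes $d=4$, so that $\gamma=4/11$.

#### 2.2.1 The Upper Bound

The regression of $y-\frac14$ on $X$ has the form $U_1G_1+U_2G_2$, where $G_1$ and $G_2$ are rough functions of $X$. It vanishes at $U_1=U_2=0$, so we seek a parameter at which local averages of $y-\frac14$ around that set vanish.

Split such an average into components of resolution $2^{-\ell_1}$ in $U_1$ and $2^{-\ell_2}$ in $U_2$. At a given $\theta$, every component of a bounded function can be of order one. The same function cannot have large components at most values of $\theta$. Since $\theta_1$ and $\theta_2$ vary separately, the gains from the two indexes multiply, and a typical component has size $2^{-\ell_1-\ell_2}$.

We retain the components in a set $\Lambda$ and aim for bias $2^{-T}$. The bias from $U_jG_j$ comes only from points at which $\Lambda$ ends in direction $j$, and it carries the extra factor $2^{-\ell_j}$. We therefore need $\ell_j+\ell_1+\ell_2\ge T$ at those points. The variance is about $n^{-1}\max_\Lambda2^{\ell_1+\ell_2}$.

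A product kernel corresponds to the square $\ell_1,\ell_2\le T/2$. The classical sparse grid corresponds to the triangle $\ell_1+\ell_2\le T$. Both have variance $2^T/n$ and give the exponent $1/3$. The pentagon
$$\ell_1\le T/2,\qquad \ell_2\le T/2,\qquad \ell_1+\ell_2\le3T/4$$
also meets the bias requirement. Its variance is $2^{3T/4}/n$, which gives $4/11$.

#### 2.2.2 The Lower Bound

Move the parameter by $\delta$. Where $|U_1|>b_1$, the effect can be cancelled by changing $G_1$ by at most $\delta/b_1$. This change resembles typical roughness if $\delta/b_1\le b_1$, so take $b_1=\delta^{1/2}$.

Inside the remaining strip, cancel the effect through $G_2$ where $|U_2|>b_2$. This requires $\delta/b_2\le b_1b_2$, so take $b_2=\delta^{1/4}$. The move is now visible only on a set of probability $\delta^{3/4}$, and it cannot be detected when $n\delta^{2+3/4}$ is small. The pair $(b_1,b_2)$ corresponds to a vertex of the pentagon.

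## 3 General Framework: MISC Models with Index-Specific Coefficients

### 3.1 The Model and the Estimator

From now on, $J\ge2$ and $3\le d_1\le\dots\le d_J$. A *structure* is a family $(P_\theta)_{\theta\in\Theta}$ of laws of $(Y,X)$ with a common marginal law of $X$. In the examples it is generated by fixing the law of the regressors and unobservables and varying $\theta$.

**Assumption 3 (Structure).** $|Y|\le1$, and for every $\theta\in\Theta$:

(a) $E_\theta[Y\mid X]=\sum_{j=1}^JU_j(\theta)G_j(X,\theta)$ for Borel functions $G_j$ with values in $[1/M,M]$;

(b) $G_j(x,\cdot)$ has continuous partial derivatives up to order $s$, bounded by $M$;

(c) $E_\theta[Y^2\mid X]\ge1/M$.

Part (a) implies the strict form of (1). Part (c) is used only for studentization.

**Example 1 (Several Thresholds).** Let $y=\prod_{j\le J}1\{U_j(\theta)\ge\varepsilon_j\}$ under Assumption 2, and put $Y=y-2^{-J}$. With $F_j$ the conditional distribution function of $\varepsilon_j$,
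$$G_j=\int_0^1f_j(tU_j\mid X)\prod_{i\ne j}F_i(tU_i\mid X)\,dt .$$
The indexes are bounded, so the integrand is bounded away from zero for small $t$. Also $|Y|\ge2^{-J}$. Assumption 3 therefore holds with a larger $M$.

**Example 2 (Panel Multinomial Choice).** In periods $t=1,2$, the outside option has utility $\varepsilon_{0t}$. Product $j$ has utility $w_{jt}+\varepsilon_{jt}$, where
$$w_{jt}=\lambda_j(1,\theta_j')\tilde X_{jt}+\mu_j .$$
The covariates $\tilde X_{jt}$ are bounded, the scales $\lambda_j>0$ are unknown, and $\mu$ is a vector of fixed effects. The only restriction on the law of $\mu$ is $P(\|\mu\|\le M\mid\tilde X)\ge1/M$.

Suppose that, given $(\tilde X,\mu)$, the vector $(\varepsilon_{jt}-\varepsilon_{0t})_j$ has the same distribution function $F$ in both periods. Suppose also that $F$ has bounded continuous derivatives up to order $s+1$, and first derivatives bounded away from zero on compact sets, uniformly in $(\tilde X,\mu)$. Let $y_t$ be the choice in period $t$, and put $X_j=\tilde X_{j2}-\tilde X_{j1}$ and $Y=1\{y_1=0\}-1\{y_2=0\}$. The outside option is chosen with probability $F(-w_t)$, so Assumption 3(a)–(b) holds with
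$$G_j=\lambda_jE\Big[\int_0^1\partial_jF\big(-w_2+\tau(w_2-w_1)\big)\,d\tau\ \Big|\ X\Big].$$
Part (c) holds if the shocks are conditionally independent over time. Fixed-effects multinomial probit with serially independent shocks and any nonsingular covariance across alternatives is a special case.

**Remark 1 (The ReLU Criterion).** Let $h=E_\theta[Y\mid X]$ and $\delta=\|\vartheta-\theta\|$. Suppose that $h>0$ although every $U_j(\vartheta)$ is negative. Then $U_j(\theta)\le\delta$ for all $j$, and Assumption 3(a) forces $|U_j(\theta)|\le JM^2\delta$ for all $j$. The opposite violation is symmetric. Violations thus have probability $O(\delta^J)$, and $|h|=O(\delta)$ on them. CGW's population criterion consequently falls by only $O(\delta^{J+1})$, whether or not coefficients are shared. The nondegenerate quadratic expansion behind their Theorem 4 does not hold in these models when $J\ge2$.

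**The kernel.** Put
$$r_j=d_j/2,\qquad\beta_j=r_j-1,\qquad\pi_S=\prod_{j\in S}r_j^{-1},\qquad\pi_j=\pi_{\{1,\dots,j\}},$$
with $\pi_\emptyset=\pi_0=1$. Then $\kappa=\sum_{j\ge1}\pi_j<2$ and $\beta_j\pi_j=\pi_{j-1}-\pi_j$. For an integer $T\ge1$, let $\rho_T=2^{-T/r_1}$ and
$$
\Lambda_T:=\Big\{\ell\in\{0,1,\dots\}^J:\ \sum_{j\in S}\beta_j\ell_j\le T(1-\pi_S)\ \text{ for all }S\subseteq\{1,\dots,J\}\Big\}. \tag{4}
$$
Take a smooth $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i\le r_J$. Write $K_l(u)=2^lK(2^lu)$, $D_0=K$, and $D_l=K_l-K_{l-1}$ for $l\ge1$. Define
$$
\mathcal K_T(u):=\sum_{\ell\in\Lambda_T}\ \prod_{j=1}^JD_{\ell_j}(u_j). \tag{5}
$$

**The instruments.** Partition each $\mathbb R^{p_j}\setminus\{0\}$ into finitely many Borel cones of positive measure, such that two vectors in the same cone form an angle of at most $\pi/3$. Let $A(z)$ be the vector of indicators of all products of these cones. With $\mathbb P_n$ the sample mean, set
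$$\hat S_T(\vartheta)=\mathbb P_n\big[YA(Z)\mathcal K_T(U(\vartheta))\big],\qquad\hat\Omega_T(\vartheta)=\mathbb P_n\big[Y^2A(Z)A(Z)'\mathcal K_T(U(\vartheta))^2\big].$$

**The estimator.** Let $T_0=\lceil(\log_2n)/(J+2)\rceil$. Let $T_n$ be the least integer with $2^{(2+\kappa)T_n}\ge n(\log n)^{4J+2}$. Since $\kappa<J$, we have $T_0<T_n$ for large $n$.

1. Take a smooth probability density $K^0$ supported in $[-1,1]^J$, and put $\eta=2^{-T_0}$. Let $\theta^{T_0}$ be a measurable minimizer over $\Theta$ of $\|\mathbb P_n[YA(Z)\eta^{-J}K^0(U(\vartheta)/\eta)]\|$.
2. With $e_k$ the $k$th unit vector, let $\hat\Gamma$ have $k$th column
$$\frac2{\rho_{T_0}}\Big\{\hat S_{T_0}(\theta^{T_0})-\hat S_{T_0}\big(\theta^{T_0}+\tfrac12\rho_{T_0}e_k\big)\Big\}.$$
3. For $T=T_0+1,\dots,T_n$, set $\theta^T=\theta^{T-1}+\hat\Gamma^+\hat S_T(\theta^{T-1})$, where $+$ denotes the Moore–Penrose inverse.

The estimator is $\hat\theta=\theta^{T_n}$, with variance estimate $\hat\Sigma=n^{-1}\hat\Gamma^+\hat\Omega_{T_n}(\hat\theta)\hat\Gamma^{+\prime}$. It requires no estimate of $h$ or $f$.

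### 3.2 Asymptotic Theory

**Theorem 2 (Convergence Rate and Asymptotic Normality).** *Let $J\ge2$ and $3\le d_1\le\dots\le d_J$, and let $\gamma$ be given by (2). For every structure satisfying Assumptions 1 and 3, and almost every $\theta\in\Theta$, under $P_\theta$,*
$$\|\hat\theta-\theta\|=O_p\big(n^{-\gamma}(\log n)^{2J+1}\big)\qquad\text{and}\qquad\hat\Sigma^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,I_p).$$
*Moreover, for every $\epsilon>0$, one can remove a set of $\theta$ of measure at most $\epsilon$ from each structure so that both conclusions hold uniformly over all structures with a given $M$ and all remaining $\theta$.*

The proof rests on four lemmas. Constants $C,c>0$ may change from line to line. They depend only on the dimensions, $s$, $M$, $\Theta$, the kernels and the cones.

#### 3.2.1 Decomposition of the Sample Score

Let $\Xi(x,\theta)=A(z)\,(G_1(x,\theta)z_1',\dots,G_J(x,\theta)z_J')$. Since $U_j(\theta)=U_j(\vartheta)+Z_j'(\theta_j-\vartheta_j)$, we have the exact identity
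$$
\hat S_T(\vartheta)=\Gamma_T(\vartheta)(\theta-\vartheta)+B_T(\vartheta)+N_T(\vartheta). \tag{6}
$$
Here $N_T=\hat S_T-E_\theta\hat S_T$, and
$$\Gamma_T(\vartheta)=E\big[\Xi(X,\theta)\mathcal K_T(U(\vartheta))\big],\qquad B_T(\vartheta)=\sum_jE\big[A(Z)G_j(X,\theta)U_j(\vartheta)\mathcal K_T(U(\vartheta))\big].$$
We suppress the dependence of these terms on the true $\theta$.

#### 3.2.2 Analysis of the Terms $B_T$ and $\Gamma_T$

The set $\Lambda_T$ is closed under decreasing any coordinate. Write $\partial_j\Lambda_T=\{\ell\in\Lambda_T:\ell+e_j\notin\Lambda_T\}$ and $\beta'\ell=\sum_i\beta_i\ell_i$.

**Lemma 1.** *(a) Every $\ell\in\Lambda_T$ satisfies $\max_j\ell_j\le T/r_1$ and $\sum_j\ell_j\le\kappa T$.*

*(b) The point $\ell^*=(\lfloor\pi_jT\rfloor)_{j\le J}$ belongs to $\Lambda_T$.*

*(c) Every $\ell\in\partial_j\Lambda_T$ satisfies $\ell_j+\beta'\ell\ge T-r_j$.*

The next lemma takes the place of smoothness in the regressors.

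**Lemma 2.** *Let $\phi(x,\theta')$ be Borel, with continuous derivatives in $\theta'\in\Theta$ of orders $0,\dots,s$ bounded by $M$. Let $k_1,\dots,k_J\in C_c^\infty(\mathbb R)$ and $\ell\in\{0,1,\dots\}^J$. Suppose that, whenever $\ell_j\ge1$, we have $\int u^ik_j(u)\,du=0$ for all integers $0\le i\le\beta_j$. Put*
$$I(\vartheta,\theta')=E\Big[\phi(X,\theta')\prod_j2^{\ell_j}k_j\big(2^{\ell_j}U_j(\vartheta)\big)\Big].$$
*Let $I^*(\theta)$ be the supremum of $|I(\vartheta,\theta')|$ over $\theta'\in\Theta$ and $\|\vartheta-\theta\|\le2^{-\max_j\ell_j}$. Under Assumption 1,*
$$\int_\Theta I^*(\theta)^2\,d\theta\le C\,2^{-2\beta'\ell},$$
*where $C$ depends on the $k_j$ but not on $\ell$.*

**Lemma 3.** *Under Assumptions 1 and 3, there is a measurable $W:\Theta\to[1,\infty]$ with $\int_\Theta W^2\le C$ and the following property. If $W(\theta)<\infty$, there is a matrix $\Gamma$ of full column rank, with singular values in $[c,C]$, such that for all $T\ge1$ and $\|\vartheta-\theta\|\le\rho_T$,*
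$$\|B_T(\vartheta)\|\le CW(\theta)\,T^{2J}2^{-T},\qquad\|\Gamma_T(\vartheta)-\Gamma\|\le CW(\theta)\,2^{-cT}.$$

#### 3.2.3 Analysis of the Term $N_T$ and the Initial Estimator

Let $\Omega_T=E_\theta\hat\Omega_T$. The following bounds hold at every parameter.

**Lemma 4.** *Let Assumptions 1 and 3 hold, let $\theta\in\Theta$, and let $n$ be large. With probability at least $1-C/n$, we have $\|\theta^{T_0}-\theta\|\le C2^{-T_0}\log n$ and, for all $T_0\le T\le T_n$ and $\|\vartheta-\theta\|\le1$,*
$$\|N_T(\vartheta)\|+\rho_T\|\nabla N_T(\vartheta)\|\le C(\log n)^{J+1}2^{\kappa T/2}n^{-1/2},$$
$$\|\hat\Omega_T(\vartheta)-\Omega_T(\vartheta)\|\le C(\log n)^{2J+1}2^{3\kappa T/2}n^{-1/2}.$$

Balancing the bias $2^{-T}$ against the noise $2^{\kappa T/2}n^{-1/2}$ gives the exponent $\gamma$.

### 3.3 Optimality

We work in a submodel of Example 1. Let $F_0$ be a smooth distribution function with a positive density and bounded derivatives, such that $F_0(u)=e^u/2$ for $|u|\le1/2$. Choose $c_0>0$ with $2c_0\|(1,\theta_j')\|\le1/2$ on $\Theta$ for every $j$. Let $\mathcal G$ be the set of Borel maps $x\mapsto g(x)\in[c_0,2c_0]^J$. It is complete in the supremum metric.

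For $g\in\mathcal G$, let $\varepsilon_j=\nu_j/g_j(X)$, where the $\nu_j$ are i.i.d. with law $F_0$ and independent of $X$. Assumption 3 holds with one constant for all $g$, and
$$
P_{g,\theta}(y=1\mid X)=2^{-J}\exp\{g(X)'U(\theta)\}. \tag{7}
$$
Estimators in this subsection may use $F_0$ and the law of $X$.

**Theorem 3 (Lower Bound).** *Let $J\ge2$ and $3\le d_1\le\dots\le d_J$, and fix any law of $X$ satisfying Assumption 1. Put $\delta_n=n^{-\gamma}/\log n$, and let $\tilde\theta_n$ be any sequence of estimators.*

*(a) For every nonempty open $\mathcal O\subset\mathcal G$,*
$$\inf_{g\in\mathcal O}\int_\Theta P_{g,\theta}\big(\|\tilde\theta_n-\theta\|\le\delta_n\big)\,d\theta\to0 .$$

*(b) For every $g$ in a dense $G_\delta$ subset of $\mathcal G$,*
$$\liminf_{n\to\infty}P_{g,\theta}\big(\|\tilde\theta_n-\theta\|\le\delta_n\big)=0\quad\text{for almost every }\theta .$$

In part (b), $g$ depends on neither $n$ nor $\theta$. Theorems 2 and 3 therefore use the same notion of rate. The final result, a two-point bound, shows why the two main restrictions in Theorem 2 are needed.

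**Proposition 1.** *In model (7) under Assumption 1, there is $c>0$ such that the following hold for every estimator $\tilde\theta$ and all large $n$.*

*(a) We have $\sup_{g,\theta}P_{g,\theta}(\|\tilde\theta-\theta\|\ge cn^{-1/(J+2)})\ge1/3$.*

*(b) Suppose that $d_j=d\le J$ and $\theta_j=\bar\theta$ for all $j$, where $\bar\theta$ ranges over a box $\bar\Theta\subset\mathbb R^{d-1}$ with $\bar\Theta^J=\Theta$. Then*
$$\sup_g\frac1{|\bar\Theta|}\int_{\bar\Theta}P_{g,\bar\theta}\big(\|\tilde\theta-\bar\theta\|\ge cn^{-1/(J-d+3)}\big)\,d\bar\theta\ge\frac13 .$$

## 4 Conclusion

In the class studied here, the cost of additional indexes depends on how they are parameterized. With shared coefficients of fixed dimension, the attainable exponent tends to zero as $J$ grows. With index-specific coefficients, the optimal exponent at almost every parameter is (2), which stays bounded away from zero without any smoothness in the regressors.

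We have not determined the optimal power of $\log n$. Our lower bound is proved in the threshold model, and hence for the class in Assumption 3. Whether the additional structure of the panel model in Example 2 permits a still faster rate remains open.

## A Main Proofs

Let $\Theta^+$ be the box of points within supremum distance one of $\Theta$. By Assumption 1, $U(\vartheta)$ has a density bounded by $C$ for every $\vartheta$.

### A.1 Proof of Lemma 1

(a) Taking $S=\{j\}$ in (4) gives $\ell_j\le T/r_j\le T/r_1$. Next let $m_k=\sum_{i\le k}\beta_i\ell_i$, so that $m_k\le T(1-\pi_k)$. With $1/\beta_{J+1}:=0$, summation by parts gives
$$\sum_j\ell_j=\sum_k\Big(\frac1{\beta_k}-\frac1{\beta_{k+1}}\Big)m_k .$$
The coefficients are nonnegative. The real vector $(\pi_jT)_j$ has $m_k=T(1-\pi_k)$ for every $k$. Hence the right side is at most $\sum_j\pi_jT=\kappa T$.

(b) For any $S$,
$$\sum_{k\in S}\beta_k\pi_k=\sum_{k\in S}(1-r_k^{-1})\prod_{i<k}r_i^{-1}\le\sum_{k\in S}(1-r_k^{-1})\prod_{i<k,\ i\in S}r_i^{-1}=1-\pi_S .$$

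(c) Since $\ell+e_j\notin\Lambda_T$, some $S$ containing $j$ satisfies
$$\sum_{i\in S}\beta_i\ell_i+\beta_j>T(1-\pi_S).$$
The constraint for $S\setminus\{j\}$ reads $\sum_{i\in S\setminus\{j\}}\beta_i\ell_i\le T(1-r_j\pi_S)$. Subtracting gives $\beta_j(\ell_j+1)>T\beta_j\pi_S$, that is, $\ell_j>T\pi_S-1$. Adding this to the display yields $\ell_j+\beta'\ell>T-1-\beta_j=T-r_j$. ∎

### A.2 Proof of Lemma 2

For a square-integrable $w$ supported in the unit ball of $\mathbb R^{d_j}$, let
$$(R_jw)(\vartheta_j)=\int w(v,z)\,b^{-1}k_j\big((v+z'\vartheta_j)/b\big)\,dv\,dz,\qquad b=2^{-\ell_j}.$$
Suppose that $\ell_j\ge1$. Fourier inversion gives
$$(R_jw)(\vartheta_j)=\frac1{2\pi}\int\hat k_j(b\tau)\,\hat w(-\tau,-\tau\vartheta_j)\,d\tau .$$
By the Cauchy–Schwarz inequality,
$$|(R_jw)(\vartheta_j)|^2\le C\int|\hat k_j(b\tau)|^2|\tau|^{-p_j}d\tau\int|\tau|^{p_j}|\hat w(\tau,\tau\vartheta_j)|^2d\tau .$$
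The function $\hat k_j$ vanishes at zero to an order exceeding $\beta_j=(p_j-1)/2$. The first integral is therefore finite, and it equals $Cb^{2\beta_j}$. Integrate over $\vartheta_j\in\mathbb R^{p_j}$, substitute $\xi=\tau\vartheta_j$, and apply Plancherel's theorem. This gives
$$\|R_jw\|_2\le C2^{-\beta_j\ell_j}\|w\|_2 .$$
If $\ell_j=0$, the same bound holds with $\vartheta_j$ restricted to a bounded box, because the integral kernel is bounded.

Now $I(\cdot,\theta')=(R_1\otimes\dots\otimes R_J)(\phi(\cdot,\theta')f)$, and $\|\phi(\cdot,\theta')f\|_2\le C$. Applying the preceding bound in one block of variables at a time gives
$$
\int_{\Theta^+}I(\vartheta,\theta')^2\,d\vartheta\le C2^{-2\beta'\ell}\qquad\text{for every }\theta'. \tag{8}
$$

Let $\rho=2^{-\max_j\ell_j}$. For multi-indexes $\alpha,\alpha'$ of order at most $s$, the function $\rho^{|\alpha|}\partial_\vartheta^\alpha\partial_{\theta'}^{\alpha'}I$ has the same form as $I$, up to a factor of at most one. In it, $\phi$ is replaced by the bounded function $z^\alpha\partial_{\theta'}^{\alpha'}\phi$, and each $k_j$ by one of its derivatives. Derivatives inherit the vanishing moments, so (8) applies to these functions too.

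Since $s>p/2$, the Sobolev inequality in $\theta'$ on $\Theta$, and in $\vartheta$ on a ball of radius $\rho$, gives
$$I^*(\theta)^2\le C\rho^{-p}\sum_{|\alpha|,|\alpha'|\le s}\int_\Theta\int_{\|\vartheta-\theta\|\le\rho}\big|\rho^{|\alpha|}\partial_\vartheta^\alpha\partial_{\theta'}^{\alpha'}I(\vartheta,\theta')\big|^2\,d\vartheta\,d\theta' .$$
Integrating over $\theta$ cancels the factor $\rho^{-p}$, and (8) completes the proof. ∎

### A.3 A Rank Bound

Let $v(z,\vartheta)=-(z_j'\vartheta_j)_{j\le J}$ and $q(v,z,\theta)=\Xi(v,z,\theta)f(v,z)$. We use a Borel version of $f$ that satisfies Assumption 1 everywhere. Define
$$\Gamma(u,\vartheta,\theta)=\int q\big(v(z,\vartheta)+u,z,\theta\big)\,dz .$$
This matrix is bounded. We claim that for each $t\in\mathbb R^p$ there is a coordinate $k$, depending only on $t$, such that
$$
\big(\Gamma(u,\vartheta,\theta)\,t\big)_k\ge c\|t\|\qquad\text{for all }\vartheta,\theta\in\Theta\text{ and }\|u\|\le c . \tag{9}
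$$
Choose the product of cones whose $j$th factor contains $t_j$, taking any cone if $t_j=0$. On this product,
$$\sum_jG_jz_j't_j\ge\frac1{2M}\sum_j\|z_j\|\,\|t_j\|\ge0 .$$
For sufficiently small $\|u\|$ and $\|z\|$, we have $f(v(z,\vartheta)+u,z)\ge1/M$. Restricting the integral to those $z$ proves (9).

### A.4 Proof of Lemma 3

*Definition of $W$.* For $l\ge1$, we have $D_l(u)=2^lD(2^lu)$ with $D(u)=K(u)-\frac12K(u/2)$. Both $D$ and $uK(u)$ have vanishing moments of all orders $0\le i\le\beta_J$. For each $\ell$, apply Lemma 2 in two ways:

- to the entries of $\Xi$, with $k_i=K$ if $\ell_i=0$ and $k_i=D$ otherwise;
- for each $j$, to the entries of $AG_j$, with $k_j(u)=uK(u)$ and the other $k_i$ as above.

Let $I_\ell^*$ be the largest of the resulting finitely many maximal functions, and put
$$W(\theta)^2=1+\sum_\ell\ 2^{2\beta'\ell}I_\ell^*(\theta)^2\prod_i(1+\ell_i)^{-2}.$$
Lemma 2 gives $\int W^2\le C$. By construction,
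$$
I_\ell^*(\theta)\le W(\theta)\,2^{-\beta'\ell}\prod_i(1+\ell_i). \tag{10}
$$
By Lemma 1(a), for $\ell\in\Lambda_T$ the supremum defining $I_\ell^*(\theta)$ covers all $\vartheta$ with $\|\vartheta-\theta\|\le\rho_T$.

*The bias.* Summing (5) first over $\ell_j$ telescopes, so
$$u_j\mathcal K_T(u)=\sum_{\ell\in\partial_j\Lambda_T}u_jK_{\ell_j}(u_j)\prod_{i\ne j}D_{\ell_i}(u_i).$$
With $k_j(u)=uK(u)$, we have $u_jK_{\ell_j}(u_j)=2^{-\ell_j}\cdot2^{\ell_j}k_j(2^{\ell_j}u_j)$. By (10) and Lemma 1(c), each term contributes at most
$$CW(\theta)T^J2^{-\ell_j-\beta'\ell}\le CW(\theta)T^J2^{-T}$$
to $\|B_T(\vartheta)\|$. There are at most $CT^J$ terms, which proves the first bound.

*The slope.* Let $\Delta_\ell(\vartheta)=E[\Xi(X,\theta)\prod_jD_{\ell_j}(U_j(\vartheta))]$. If $W(\theta)<\infty$, then $\Gamma:=\sum_\ell\Delta_\ell(\theta)$ converges absolutely by (10).

Put $L=\lfloor\pi_JT\rfloor$. By Lemma 1(b), the cube $\{0,\dots,L\}^J$ lies in $\Lambda_T$. Since $\beta_j\ge1/2$, the terms outside this cube contribute at most $CW(\theta)2^{-L/4}$ to each of $\Gamma$ and $\Gamma_T(\vartheta)$. The sum over the cube equals $E[\Xi(X,\theta)\prod_jK_L(U_j(\vartheta))]$, which is Lipschitz in $\vartheta$ with constant $C2^L$. Therefore
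$$\|\Gamma_T(\vartheta)-\Gamma\|\le CW(\theta)2^{-L/4}+C2^{-(\pi_1-\pi_J)T}.$$
As $\pi_J<\pi_1$, this proves the second bound.

*The rank of $\Gamma$.* We have
$$\Gamma=\lim_{L\to\infty}\iint q\big(v(z,\theta)+u,z,\theta\big)\prod_jK_L(u_j)\,du\,dz .$$
Fix $z$ with all $z_j\ne0$. Almost every $v\in\mathbb R^J$ is a Lebesgue point of $q(\cdot,z,\theta')$ for all $\theta'$ in a countable dense subset of $\Theta$. Since $q$ is uniformly Lipschitz in $\theta'$, such a $v$ is a Lebesgue point for every $\theta'$.

The linear map $\theta\mapsto v(z,\theta)$ is onto, so $v(z,\theta)$ is such a point for almost every $\theta$. Fubini's theorem and dominated convergence then give $\Gamma=\Gamma(0,\theta,\theta)$ for almost every $\theta$. By (9), its singular values lie in $[c,C]$. Set $W=\infty$ on the remaining null set. ∎

### A.5 Proof of Lemma 4

Let $k:\mathbb R^J\to\mathbb R$ satisfy $\|k\|_1\le a$ and $\|k\|_\infty\le am$, where $a\ge1$ and $1\le m\le n$. Suppose its Lipschitz constant is at most $n^C$. Let $\zeta$ be a function of $(Y,X)$ with $|\zeta|\le1$. Then $\zeta k(U(\vartheta))$ is bounded by $am$ and has variance at most $Ca^2m$. Bernstein's inequality and a union bound over a grid of polynomial size show that, with probability at least $1-Cn^{-2}$,
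$$
\sup_{\vartheta\in\Theta^+}\big|(\mathbb P_n-P_\theta)\,\zeta k(U(\vartheta))\big|\le Ca(\log n)\sqrt{m/n}. \tag{11}
$$

By Lemma 1(a), the functions $\mathcal K_T$ and $\rho_T\partial_j\mathcal K_T$ satisfy
$$
\|k\|_1\le CT^J,\qquad\|k\|_\infty\le CT^J2^{\kappa T}. \tag{12}
$$
Also $2^{\kappa T_n}\le n$ for large $n$. Apply (11) with $m=2^{\kappa T}$ to these functions, and to $\mathcal K_T^2$ with $a=CT^{2J}2^{\kappa T}$. A union bound over the $O(\log n)$ values of $T$ proves the two displayed bounds of the lemma.

Let $\hat S^0$ be the sample moment in Step 1 of the estimator. As in (6),
$$E_\theta\hat S^0(\vartheta)=\Big(\int\Gamma(\eta u,\vartheta,\theta)K^0(u)\,du\Big)(\theta-\vartheta)+O(\eta).$$
Because $K^0\ge0$, (9) gives $\|E_\theta\hat S^0(\vartheta)\|\ge c\|\vartheta-\theta\|-C\eta$ on all of $\Theta$. Also $\|E_\theta\hat S^0(\theta)\|\le C\eta$. By (11) with $m=\eta^{-J}$, the sampling error is uniformly at most $C\eta\log n$. Comparing the objective at $\theta^{T_0}$ and at $\theta$ gives $\|\theta^{T_0}-\theta\|\le C\eta\log n$. ∎

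### A.6 Proof of Theorem 2

Fix $\bar W<\infty$. We prove both conclusions uniformly over structures and parameters with $W(\theta)\le\bar W$, and let constants depend on $\bar W$. This suffices, because $\{W>\bar W\}$ has measure at most $\bar W^{-2}\int W^2$. We work on the event of Lemma 4 and put $L_n=(\log n)^{3J+2}$.

*Step 1: The iteration.* For $T\le T_n$, we have $2^{(2+\kappa)T/2}\le C\sqrt n(\log n)^{2J+1}$. Hence (6) and Lemmas 3 and 4 give
$$
\|\hat S_T(\vartheta)-\Gamma(\theta-\vartheta)\|\le Cn^{-c}\|\vartheta-\theta\|+CL_n2^{-T} \tag{13}
$$
for $T_0\le T\le T_n$ and $\|\vartheta-\theta\|\le\rho_T$. Since $r_1>1$, we also have
$$
L_n2^{-T}/\rho_T\le Cn^{-c}\qquad\text{for }T\ge T_0. \tag{14}
$$

By Lemma 4 and (14), all points used to compute $\hat\Gamma$ lie within $\rho_{T_0}$ of $\theta$ for large $n$. Thus (13) and (14) give $\|\hat\Gamma-\Gamma\|\le Cn^{-c}$. The bounds on the singular values of $\Gamma$ then give $\|\hat\Gamma^+-\Gamma^+\|\le Cn^{-c}$.

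Whenever $\|\theta^{T-1}-\theta\|\le\rho_T$, it follows that
$$\|\theta^T-\theta\|\le Cn^{-c}\|\theta^{T-1}-\theta\|+CL_n2^{-T}.$$
For large $n$, the coefficient $Cn^{-c}$ is below $1/4$. Induction from $T_0$ gives
$$
\|\theta^T-\theta\|\le CL_n2^{-T},\qquad T_0\le T\le T_n, \tag{15}
$$
where (14) verifies the condition $\|\theta^{T-1}-\theta\|\le\rho_T$ at each step.

*Step 2: Linear representation.* From now on $T=T_n$. Put $\sigma_n=2^{\kappa T/2}n^{-1/2}$. The definition of $T_n$ and $\kappa<2$ imply
$$2^{-T}\le\sigma_n(\log n)^{-2J-1},\qquad\sigma_n\le Cn^{-\gamma}(\log n)^{J+1/2}.$$
With $\vartheta=\theta^{T-1}$, identity (6) gives
$$\hat\theta-\theta=\big(I_p-\hat\Gamma^+\Gamma_T(\vartheta)\big)(\vartheta-\theta)+\hat\Gamma^+B_T(\vartheta)+\hat\Gamma^+N_T(\vartheta).$$
The first term is $O(n^{-c}L_n2^{-T})$, and the second is $O(\sigma_n/\log n)$. By Lemma 4, (14) and (15), the third equals $\Gamma^+N_T(\theta)+O(n^{-c}L_n2^{-T})$. Hence
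$$
\hat\theta-\theta=\Gamma^+N_T(\theta)+o(\sigma_n). \tag{16}
$$
By (12), $E_\theta\|N_T(\theta)\|^2\le CT^{2J}\sigma_n^2$. This proves the rate.

*Step 3: A lower bound on the variance.* Let $Q=\prod_j[-2^{-\ell_j^*},2^{-\ell_j^*}]$. If $\ell_j>\ell_j^*$, then $D_{\ell_j}$ integrates to zero over the $j$th side of $Q$. All remaining $\ell$ belong to $\Lambda_T$ by Lemma 1(b), and their terms in (5) sum to $\prod_jK_{\ell_j^*}(u_j)$. Thus $\int_Q\mathcal K_T=1$. The Cauchy–Schwarz inequality gives
$$\int_Q\mathcal K_T^2\ge|Q|^{-1}\ge c2^{\kappa T}.$$
The matrix $\Omega_T(\theta)$ is diagonal, and $Q$ shrinks to the origin. By Assumptions 1 and 3(c), each diagonal entry is at least $c2^{\kappa T}$ for large $n$. Therefore $\Sigma_n:=n^{-1}\Gamma^+\Omega_T(\theta)\Gamma^{+\prime}$ has smallest eigenvalue at least $c\sigma_n^2$.

*Step 4: Normality and studentization.* The vector $\Sigma_n^{-1/2}\Gamma^+N_T(\theta)$ is a sum of $n$ independent centered terms. Its covariance tends to $I_p$, because $E_\theta\hat S_T(\theta)=B_T(\theta)=o(\sigma_n)$. By (12), each term is bounded by
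$$C\sigma_n^{-1}T^J2^{\kappa T}/n=CT^J\sigma_n\to0 .$$
The Lindeberg–Feller theorem gives convergence to $\mathcal N(0,I_p)$ along every sequence of structures and parameters with $W\le\bar W$.

By (12), $\|\Omega_T\|\le CT^{2J}2^{\kappa T}$, and $\Omega_T$ has Lipschitz constant at most $CT^{2J}2^{\kappa T}/\rho_T$. Lemma 4, (14) and (15) then give $\hat\Omega_T(\hat\theta)-\Omega_T(\theta)=O(n^{-c}2^{\kappa T})$. Hence $\hat\Sigma-\Sigma_n=o(\sigma_n^2)$. The eigenvalue bound in Step 3 implies $\hat\Sigma^{-1/2}\Sigma_n^{1/2}\to I_p$. Together with (16), this proves the theorem. ∎

### A.7 Proof of Theorem 3

Put $\epsilon=n^{-\gamma}$, so that $n\epsilon^{2+\kappa}=1$. Let $e\in\mathbb R^p$ be the unit vector for the first coordinate of $\theta_J$, and let $w$ be the first coordinate of $z_J$. Replacing $\theta$ by $\theta+\delta e$ adds $\delta w$ to $U_J$ and leaves the other indexes unchanged. We construct one prior on $g$, not depending on $\theta$, that hides this change at every $\theta$.

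*Step 1: The perturbations.* Write $\bar U_j=U_j/\|x_j\|$. For $m\ge0$, let
$$\mathcal X_m=\{x:2^{-m-1}<\min_j\|x_j\|\le2^{-m}\}.$$
For $\theta\in\Theta$ and $t_1,\dots,t_J>0$,
$$
P\big(X\in\mathcal X_m,\ |\bar U_j|\le t_j\text{ for all }j\big)\le C2^{-3m}\prod_jt_j . \tag{17}
$$
Indeed, $f$ is bounded, $d_j\ge3$, and the set $\{\|x_j\|\le\rho,\ |\bar U_j|\le t\}$ has volume at most $C\rho^{d_j}t$.

For fixed $x_j\ne0$, with $\theta_j$ ranging over its factor of $\Theta^+$,
$$
\mathrm{Leb}\{\theta_j:|\bar U_j|\le t\}\le Ct . \tag{18}
$$
To see this, take a sufficiently small $c$. If $\|z_j\|\ge c\|x_j\|$, the set lies in a slab of width $2t/c$. Otherwise $|\bar U_j|\ge1/2$ throughout.

Let $\epsilon_m=2^{3m/2}\epsilon$. Call $\mathcal X_m$ *active* if $\epsilon_m\le1$. On an active set, put $b_j=\epsilon_m^{\pi_j}$. Since $\beta_i\pi_i=\pi_{i-1}-\pi_i$,
$$
\epsilon\le b_1\le\dots\le b_J\le1,\qquad b_j\prod_{i\le j}b_i^{\beta_i}=\epsilon_m,\qquad\prod_jb_j=\epsilon_m^\kappa . \tag{19}
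$$

Take a smooth $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\psi_j=\psi(\bar U_j/b_j)$. Take also a smooth $\chi$ that equals one on $\Theta$ and is supported in the interior of $\Theta^+$. On active sets, define
$$H_j(x,\theta)=\chi(\theta)\,w\,\psi_1\cdots\psi_{j-1}\,\frac{1-\psi_j}{U_j},\qquad j=1,\dots,J,$$
and put $H_j=0$ elsewhere.

*Step 2: A factorization.* We claim that there are square-summable sequences $a_j(x)$ and $h_j(\theta)$, with $a_j$ Borel, such that
$$
H_j(x,\theta)=\langle a_j(x),h_j(\theta)\rangle,\qquad\|a_j(x)\|\le1,\qquad\|h_j(\theta)\|\le C/\epsilon . \tag{20}
$$

Fix $j$ and an active $\mathcal X_m$. Assign a scale $\tau_l$ to each coordinate $l=1,\dots,p$ of $\theta$. Let it be $b_i$ if the coordinate belongs to $\theta_i$ with $i\le j$, and one otherwise. For $\alpha\in\{0,1\}^p$,
$$|\tau^\alpha\partial_\theta^\alpha H_j|\le C2^m\,\frac{1\{|\bar U_j|\ge b_j\}}{|\bar U_j|}\prod_{i<j}1\{|\bar U_i|\le2b_i\}.$$
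By (18), the square of the right side has integral over $\Theta^+$ at most $C4^mb_1\cdots b_{j-1}/b_j$.

Expand $H_j(x,\theta)=\sum_{k\in\mathbb N^p}c_k(x)\varphi_k(\theta)$ in the orthonormal sine basis of $\Theta^+$. This basis is uniformly bounded, and the series converges pointwise because $H_j(x,\cdot)$ is smooth and compactly supported. Let $\lambda_k^2=\prod_l(1+\tau_l^2k_l^2)$. Parseval's identity for the derivatives, and direct summation, give
$$\sum_k\lambda_k^2c_k(x)^2\le C4^mb_j^{-2}\prod_{i\le j}b_i,\qquad\sum_k\lambda_k^{-2}\varphi_k(\theta)^2\le C\prod_{i\le j}b_i^{-p_i}.$$
Since $p_i-1=2\beta_i$, (19) shows that the product of these two bounds is $C4^m\epsilon_m^{-2}=C2^{-m}\epsilon^{-2}$.

Rescale the sequences $(\lambda_kc_k(x))_k$ and $(\varphi_k(\theta)/\lambda_k)_k$ by reciprocal constants so that the first bound becomes one. Set the first sequence to zero for $x\notin\mathcal X_m$, and concatenate over $m$. Since $\sum_m2^{-m}<\infty$, this proves (20).

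*Step 3: The prior.* Choose $g^0\in\mathcal O$ with values in a compact subset of $(c_0,2c_0)^J$. Such functions are dense in $\mathcal G$. Let $\omega=(\omega_1,\dots,\omega_J)$ consist of independent standard Gaussian sequences, and put
$$\xi_j(x)=\varsigma\langle a_j(x),\omega_j\rangle,\qquad\varsigma=(\log n)^{-3/4}.$$
For each $x$, these series converge almost surely. Fix a small $a_0\in(0,1)$. At points where all series converge and $\max_j|\xi_j|\le a_0$, define
$$g^\omega_J=g_J^0e^{\xi_J},\qquad g_j^\omega=g_j^0+g_J^\omega\xi_j\quad(j<J).$$
Elsewhere put $g^\omega=g^0$. If $a_0$ is small enough, then $g^\omega\in\mathcal O$ for every $\omega$. At points of the first kind,
$$
g^{\omega\prime}U=\sum_{j<J}g_j^0U_j+g_J^0e^{\xi_J}R,\qquad R:=U_J+\sum_{j<J}\xi_jU_j . \tag{21}
$$

Let $\bar P_\theta$ be the law of the sample when $g=g^\omega$ is drawn from this prior. We show that, for each fixed integer $k_0$,
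$$
\sup\big\{\mathrm{TV}(\bar P_\theta,\bar P_{\theta+\delta e}):\ \theta,\theta+\delta e\in\Theta,\ 0\le\delta\le3k_0\delta_n\big\}\to0 . \tag{22}
$$

For such $\theta$ and $\delta$, let $\tilde\omega_j=\omega_j-\delta h_j(\theta)/\varsigma$. By (20), this shift has norm $O((\log n)^{-1/4})$. The total variation distance between a standard Gaussian sequence and its shift is at most the norm of the shift, so it tends to zero.

The shifted fields are $\tilde\xi_j=\xi_j-\delta H_j(\cdot,\theta)$, and $|\delta H_j|=O(1/\log n)$ by (20). Call $(x,\omega)$ *good* if all series converge and $\max_j|\xi_j(x)|\le a_0/2$. For large $n$, formula (21) then applies to both $\omega$ and $\tilde\omega$. Each $\xi_j(x)$ has variance at most $(\log n)^{-3/2}$. Hence a pair fails to be good with probability $o(1/n)$, uniformly in $x$.

*Step 4: Cancellation.* For a good pair, let
$$\Delta=g^{\tilde\omega}(x)'U(\theta+\delta e)-g^\omega(x)'U(\theta).$$
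Suppose first that $x$ lies in an active set, and put $\Psi=\psi_1\cdots\psi_{J-1}$. The sum $\sum_{j<J}H_jU_j$ telescopes to $w(1-\Psi)$. The two shifts together therefore change $R$ into $R+\delta w\Psi$. With $t=\delta H_J$, (21) gives
$$\Delta=g_J^0e^{\xi_J}\big\{e^{-t}(R+\delta w\Psi)-R\big\}.$$

We have $tU_J=\delta w\Psi(1-\psi_J)$ and $|t|\le1$ for large $n$. The expression in braces thus equals
$$\delta w\Psi\psi_J-t(R-U_J)+O\big(t^2|R|+|t|\delta\big).$$
Where $t\ne0$, we have $|U_j|\le|\bar U_j|\le2b_j\le2b_J$ for $j<J$, so $|R-U_J|\le Cb_J$. Moreover, $|tU_J|\le\delta\le b_J$. All terms after the first are therefore $O(|t|b_J)$. Since $|w|\le\|x_J\|$, we also have $|t|\le\delta\Psi\,1\{|\bar U_J|\ge b_J\}/|\bar U_J|$. It follows that
$$|\Delta|\le C\delta\,\min\{1,b_J/|\bar U_J|\}\prod_{j<J}1\{|\bar U_j|\le2b_j\}.$$

Apply (17) to the dyadic ranges of $|\bar U_J|/b_J$, and use (19). This gives
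$$E\big[\Delta^2;\ X\in\mathcal X_m,\ (X,\omega)\text{ good}\big]\le C\delta^22^{-3m}\epsilon_m^\kappa .$$
The same bound holds on inactive sets, where $|\Delta|\le C\delta$, $P(X\in\mathcal X_m)\le C2^{-3m}$ and $\epsilon_m>1$. Since $\kappa<2$, summing over $m$ gives $C\delta^2\epsilon^\kappa=o(1/n)$.

The probabilities (7) are bounded away from zero and one. Hence the one-observation squared Hellinger distance between $P_{g^\omega,\theta}$ and $P_{g^{\tilde\omega},\theta+\delta e}$ has mean $o(1/n)$ over $\omega$. Total variation between $n$-fold products is at most $\sqrt n$ times the Hellinger distance. By convexity and Jensen's inequality, the two mixtures over $\omega$ are therefore $o(1)$ apart. By Step 3, the second mixture is $o(1)$ away from $\bar P_{\theta+\delta e}$. This proves (22).

*Step 5: Part (a).* Let $\Pi_n(\theta)=\bar P_\theta(\|\tilde\theta_n-\theta\|\le\delta_n)$. The balls of radius $\delta_n$ around $\theta+3k\delta_ne$, for $k=0,\dots,k_0-1$, are disjoint. If all these centers lie in $\Theta$, then (22) gives
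$$\sum_{k<k_0}\Pi_n(\theta+3k\delta_ne)\le1+o(1)$$
uniformly in $\theta$. Integrating yields $k_0\int_\Theta\Pi_n\le|\Theta|+o(1)$. Since $k_0$ is arbitrary, $\int_\Theta\Pi_n\to0$. Every $g^\omega$ lies in $\mathcal O$, so the infimum in (a) is at most $\int_\Theta\Pi_n$.

*Step 6: Part (b).* Let $\mathcal R_n(g)$ be the integral in (a). For each $n$, it is continuous on $\mathcal G$. By (a), the open set
$$\bigcup_{n\ge k}\{g:\mathcal R_n(g)<1/k\}$$
is dense for every $k$. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. On it, $\liminf_n\mathcal R_n(g)=0$. Fatou's lemma gives (b). ∎

### A.8 Proof of Proposition 1

Let $g^0=\frac32c_0(1,\dots,1)'$. Let $\theta'$ be obtained from $\theta$ by adding $\delta$ to one free coordinate. Then $g^{0\prime}\{U(\theta')-U(\theta)\}=\delta w(x)$ for a bounded function $w$ that does not depend on $\theta$.

Suppose that a Borel function $a(x)\in\mathbb R^J$ satisfies $a(x)'U(\theta')=1$ almost everywhere. Put
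$$g^1=g^0-\delta w\,a\,1\{\|a\|\le c/\delta\}.$$
For small $c$, we have $g^1\in\mathcal G$. The quantities $g^{1\prime}U(\theta')$ and $g^{0\prime}U(\theta)$ agree where $\|a\|\le c/\delta$, and they differ by $\delta w$ elsewhere. The squared Hellinger distance between $P_{g^1,\theta'}$ and $P_{g^0,\theta}$ is therefore at most $C\delta^2P(\|a(X)\|>c/\delta)$.

For (a), fix an interior $\theta$ and take $a=U(\theta')/\|U(\theta')\|^2$. The last probability is at most $C\delta^J$.

For (b), let $V^\perp$ be the residual from projecting $(V_1,\dots,V_J)'$ on the columns of the $J\times(d-1)$ matrix with rows $Z_j'$. Take $a=V^\perp/\|V^\perp\|^2$. Then $a'U=1$ at every value of the shared coefficient, so $g^1$ does not depend on $\bar\theta$. Given $Z$, the residual is the projection of $V$ on a subspace of dimension at least $J-d+1$. Since $f$ is bounded and has bounded support, the probability is at most $C\delta^{J-d+1}$.

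Take $\delta$ to be a small multiple of $n^{-1/(J+2)}$ in (a), and of $n^{-1/(J-d+3)}$ in (b). The two sample laws are then within $1/10$ in total variation. The probabilities of an error of at least $\delta/2$ under the two laws must sum to at least $9/10$, which proves (a). Integrating this inequality over those $\bar\theta$ for which both parameters lie in $\bar\Theta$ proves (b). ∎
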